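# TIGHT BOUNDS ON THE NUMBER OF NEWTON STEPS IN A SAFEGUARDED HOMOGENEOUS INTERIOR POINT METHOD FOR CONVEX QUADRATICALLY CONSTRAINED PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theoretical direction in the homogeneous algorithm of Huang and Mehrotra is one Newton step for a nonlinear equation. One step is enough under a scaled Lipschitz condition, and the number needed otherwise was left open. We determine this number for convex quadratically constrained quadratic programs. In fixed dimension, with bounded constraint Hessians and a fixed small step parameter, the worst case on the central path at complementarity $\mu$ is $\log_2\log(1/\mu)+O(1)$ steps. We then consider safeguarded runs, whose iterates stay bounded and centered and have residuals of order $\mu$. With a fixed number $k$ of Newton steps per iteration, the best such run needs $\Theta(\epsilon^{-1/2^k})$ iterations in the worst case to reach $\mu\le\epsilon$. The exponent is halved for problems with a bounded KKT point. For safeguarded runs along the theoretical direction, the two tight bounds are $\Theta(\epsilon^{-1})$ and $\Theta(\epsilon^{-1/2})$. We also give a fixed infeasible problem on which no safeguarded run with one Newton step per iteration converges linearly.

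**Key words.** quadratically constrained quadratic programs, homogeneous algorithms, interior point methods, Newton's method, lower bounds

**AMS subject classifications.** 90C25, 90C33, 90C51, 90C60, 49M15

## 1. Introduction.

We study the convex quadratically constrained quadratic program (QCQP)

$$\min\ g_0(u)\quad\text{s.t.}\quad g_l(u)\le 0,\ l=1,\dots,m,\qquad u\ge0, \tag{1.1}$$

where each $g_l$ is quadratic with Hessian $Q_l\succeq0$. Its KKT conditions form a monotone complementarity problem for the map

$$f(u,y)=\Big(\nabla g_0(u)+\sum_l y_l\nabla g_l(u);\,-g_1(u);\dots;-g_m(u)\Big).$$

The homogeneous model of Andersen and Ye [3] has the variable $x=(u;y;\tau)\in R^n_{++}$ and the map

$$F(x)=\big(\tau f(u/\tau,y/\tau);\ -(u;y)^Tf(u/\tau,y/\tau)\big). \tag{1.2}$$

For $(x,s)>0$ let $X$ and $S$ be the corresponding diagonal matrices, and put

$$r=s-F(x),\qquad \mu=x^Ts/n,\qquad \underline\mu=\min_jx_js_j,\qquad D=X^{-1}S.$$

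The algorithms of Andersen and Ye [2, 3] and of Huang and Mehrotra [8] start at $x=s=e$ and drive $r$ and $\mu$ to zero together. Their basic iteration is one Newton step, started at $x$, for the *step equation*

$$G(x'):=F(x')-F(x)+D(x'-x)-b=0. \tag{1.3}$$

The *theoretical direction* of [8] has a fixed $\eta\in(0,1)$, a step size $\alpha>0$, and

$$b=\alpha(\eta r+X^{-1}p),\qquad p=(1-\eta)\mu e-Xs. \tag{1.4}$$

It is followed by the nonlinear update $s'=F(x')+(1-\alpha\eta)r$. The potential reduction analysis in [8], which builds on Potra and Ye [13], uses constants $\beta$ and $\xi\ge1/4$, the step size

$$\alpha=\beta\,\underline\mu^{1/2}/\|(XS)^{-1/2}p\|, \tag{1.5}$$

and the accuracy test

$$\|XG(x')\|\le\xi\beta^2\underline\mu . \tag{1.6}$$

One Newton step passes this test, for a suitable $\xi$, if $f$ satisfies the scaled Lipschitz condition (SLC) of Zhu [15]. The SLC bounds the scaled linearization error of $f$ along $h$ by a multiple of $h^T\nabla f\,h$. It fails whenever a constraint in (1.1) is nonlinear: along a suitable $h=(th_u;h_y)$ the error has order $t$, whereas $h^T\nabla f\,h=O(t^2)$. Such problems nevertheless make up a large part of the experiments in [8]. The remark closing [8, Section 3.1] leaves open how many Newton steps (1.6) requires without the SLC.

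Jansen *et al.* [9] obtained polynomial bounds under a related smoothness condition. Hinder and Ye [7] and Hamad and Hinder [6] proved $O(\epsilon^{-2/3})$ bounds for barrier methods on smooth convex programs. Haeser *et al.* [5] showed the benefits of reducing infeasibility and complementarity at the same rate. The lower bounds of Todd and Ye [14], Bertsimas and Luo [4], and Allamigeon *et al.* [1] concern linear programs, where the dependence on $\log(1/\epsilon)$ is polynomial. Problem (1.1) also has polynomial methods, based on self-concordant barriers or on a conic reformulation [11, 12]. To our knowledge it was not known whether the model (1.2) shares this property.

In this paper we settle the question for QCQP. Our iteration bounds concern *safeguarded runs* (Definition 2.1). Their iterates stay bounded and centered, with $r=O(\mu)$, but the right-hand side may be any vector with $Xb=O(\mu)$ and the update of $s$ is arbitrary. A run is *proportional* if $Xb$ is at most of the order of the decrease in $\mu$, as it is along the theoretical direction. We prove the following in fixed dimension, with bounded constraint Hessians and bounded initial residual.

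1. For fixed $\xi$ and fixed $\beta\le1/16$, the test (1.6) at a central point needs $\log_2\log(1/\mu)+O(1)$ Newton steps in the worst case (Theorems 3.3 and 4.6).

2. With a fixed number $k$ of Newton steps per iteration, the worst-case number of iterations of the best run has the following order (Theorems 3.5 and 4.4).

| | problems with a bounded KKT point | all problems |
|---|---|---|
| safeguarded runs | $\epsilon^{-1/2^{k+1}}$ | $\epsilon^{-1/2^k}$ |
| proportional safeguarded runs | $\epsilon^{-1/(2^{k+1}-2)}$ | $\epsilon^{-1/(2^k-1)}$ |

3. If $k$ is unrestricted, the best safeguarded run uses $\Theta(\log(1/\epsilon)\log\log(1/\epsilon))$ Newton steps in total in the worst case (Theorems 3.5 and 4.5).

The examples have five variables and one quadratic constraint. They depend on $\epsilon$, and their coefficients can be written with $O(\log(1/\epsilon))$ bits. For fixed $k$ the lower bounds are therefore exponential in the input length. For $k=1$ we also obtain sublinear convergence on a single problem (Theorem 4.7).

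The obstruction is related to the Maratos effect [10], in which a good step is rejected because of its second-order residual. The main task is to show that no admissible right-hand side makes this residual cancel during the Newton iteration.

Section 2 defines safeguarded runs. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses their scope.

## 2. Homogeneous formulation and safeguarded runs.

We recall some results of Andersen and Ye [3, Theorems 1 and 2]. The map $F$ is monotone and homogeneous of degree one, and

$$x^TF(x)=0,\qquad \nabla F(x)x=F(x),\qquad x^T\nabla F(x)=-F(x)^T. \tag{2.1}$$

Let $r^0=e-F(e)$. For each $\mu\in(0,1]$ there is a unique *central point* $(x,s)>0$ with $r=\mu r^0$ and $Xs=\mu e$.

Monotonicity and (2.1) give

$$x^TF(x')+(x')^TF(x)\le0. \tag{2.2}$$

If $(u^*,y^*)$ is a KKT point and $x^*=(u^*;y^*;1)$, then $F(x^*)\ge0$. Hence every $(x,s)>0$ satisfies

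$$s_n\le (x^*)^Ts\le (x^*)^Tr. \tag{2.3}$$

The *linearization error* of a function $\phi$ from $x'$ to $x''$ is $\phi(x'')-\phi(x')-\nabla\phi(x')(x''-x')$. Direct differentiation gives the following rule.

**(H)** The linearization error of $\tau P(x/\tau)$ from $x'$ to $x''$ is $\tau''$ times that of $P$ from $x'/\tau'$ to $x''/\tau''$.

We write $x^{(0)}=x,x^{(1)},\dots$ for the Newton iterates of (1.3), and $h^{(i)}=x^{(i+1)}-x^{(i)}$. Note that $G(x^{(i+1)})$ is the linearization error of $F$ from $x^{(i)}$ to $x^{(i+1)}$.

For $C\ge2$ define

$$\mathcal N(C)=\{(x,s)>0:\ \|x\|_\infty\le C,\ \|s\|_\infty\le C,\ \|r\|_\infty\le C\mu,\ \underline\mu\ge\mu/C\}.$$

**DEFINITION 2.1.** *A safeguarded run with constant $C$, or $C$-run, is a sequence in $\mathcal N(C)$ that starts at $(e,e)$. In each iteration $(x,s)\to(x^+,s^+)$, a vector $b$ and an integer $k\ge1$ are chosen so that*

1. *$\lambda:=\|Xb\|_\infty/\mu\le C$;*
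2. *$x/C\le x^{(i)}\le Cx$ for $1\le i\le k$;*
3. *$x^+$ is a positive multiple of $x^{(k)}$, and $\mu/C\le\mu^+\le\mu$.*

*Such an iteration uses $k$ Newton steps. The run is proportional if $\lambda\le C\log(\mu/\mu^+)$ in every iteration.*

The bounds on $r$ and $\mu^+$ correspond to Assumption 3.1 of [8], and the bound on $\underline\mu$ is the conclusion of its Lemma 3.13. The freedom in $b$ allows any centering parameter and any corrector term of order $\mu$. The freedom in $s^+$ allows both the linear and the nonlinear update.

Consider in particular the theoretical direction with $k=1$ and the nonlinear update. Here $\mu^+=(1-\alpha\eta)\mu$ by [8, Lemma 2.3]. For iterates in $\mathcal N(C)$ we have $\lambda=O(\alpha)$ and $\alpha\eta\le\log(\mu/\mu^+)$. Moreover, (2.2) gives $x^Ts^++s^Tx^+\le2nC^2\mu$, which implies condition 2. Thus, under any step size rule that keeps the iterates in $\mathcal N(C)$ and $\mu^+\ge\mu/C$, this is a proportional $C'$-run, with $C'$ depending only on $C$, $n$, and $\eta$.

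**LEMMA 2.2.** *Let $(x,s)\in\mathcal N(C)$. With constants depending only on $C$ and $n$,*

$$|x_jF_j(x)|=O(\mu),\qquad D_{jj}=\Theta(\mu/x_j^2),\qquad \|X^{-1}h^{(0)}\|=O(\lambda).$$

*If $F_i(x)=-F_j(x)$, then $F_i(x),s_i,s_j=O(\mu)$ and $x_i,x_j=\Theta(1)$.*

*Proof.* The first two estimates follow from $F=s-r$ and $\mu/C\le x_js_j\le n\mu$. For $h=h^{(0)}$, monotonicity gives

$$(\mu/C)\|X^{-1}h\|^2\le h^TDh\le h^Tb\le\sqrt n\,\lambda\mu\|X^{-1}h\|.$$

If $F_i(x)=-F_j(x)$, then $s_i+s_j=r_i+r_j\le2C\mu$, and the last claim follows. □

## 3. Upper bounds without the scaled Lipschitz condition.

Let $q=\max_{l\ge1}\|Q_l\|$, and for $(x,s)>0$ let

$$\Lambda=1+\|u\|\big(q\,e^Ty/(\tau\underline\mu)\big)^{1/2}.$$

We show that Newton's method converges quadratically in a local norm, with absolute constants. The factor $\Lambda$ is lost only in passing to the norm of (1.6). The use of local norms follows Nesterov and Nemirovskii [11, Chapter 7].

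### 3.1. Newton's method for the step equation.

**LEMMA 3.1.** *Let $7x/8\le x',x''\le9x/8$ and $h=x''-x'$, and let $R$ be the linearization error of $F$ from $x'$ to $x''$. Write $(U',Y')=(u',y')/\tau'$, and define $(U'',Y'')$ in the same way. For $d\in R^n$ put*

$$\hat d_u=d_u-U''d_\tau,\qquad J_d=\sum_{l\ge1}Y''_l\,\hat d_u^TQ_l\hat d_u,\qquad J_h=h^T\nabla F(x')h.$$

*Then $J_d\le d^T\nabla F(x'')d$, $(x'')^TR=-J_h$, and*

$$|d^TR|\le4\|X^{-1}h\|_\infty\sqrt{J_hJ_d}+4\|X^{-1}d\|_\infty J_h. \tag{3.1}$$

*Proof.* Put $\hat h_u=h_u-U'h_\tau$, $\hat h_y=h_y-Y'h_\tau$, and $\hat d_y=d_y-Y''d_\tau$. By (2.1), the symmetric part of $\nabla F(x')$ annihilates $x'$. Therefore

$$J_h=\hat h_u^T\Big(Q_0+\sum_lY'_lQ_l\Big)\hat h_u.$$

The same identity at $x''$ gives the bound on $J_d$. Since $R=F(x'')-\nabla F(x')x''$, we also get $(x'')^TR=-J_h$.

Now $(U''-U',Y''-Y')=(\hat h_u,\hat h_y)/\tau''$ and $d=(d_\tau/\tau'')x''+(\hat d_u;\hat d_y;0)$. Rule (H) gives

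$$\tau''d^TR=\sum_l\hat h_{y,l}\,\hat d_u^TQ_l\hat h_u-\frac12\sum_l\hat d_{y,l}\,\hat h_u^TQ_l\hat h_u-d_\tau J_h.$$

The bounds on $x'$ and $x''$ imply

$$\frac{|\hat h_{y,l}|}{\tau''}\le\frac{16}7\cdot\frac97\sqrt{Y'_lY''_l}\,\|X^{-1}h\|_\infty,\qquad \frac{|\hat d_{y,l}|}{\tau''}\le\frac{16}7\Big(\frac97\Big)^2Y'_l\,\|X^{-1}d\|_\infty,$$

and $|d_\tau|/\tau''\le\frac87\|X^{-1}d\|_\infty$. Applying the Cauchy–Schwarz inequality to the first sum yields (3.1). □

Define $\|d\|_i^2=d^T(\nabla F(x^{(i)})+D)d/\underline\mu$ and $\beta_i=\|h^{(i)}\|_i$. Observe that $\|X^{-1}d\|\le\|d\|_i$.

**LEMMA 3.2.** *Suppose $\beta_0\le\beta\le1/16$. Then all Newton iterates exist, and $\|X^{-1}(x^{(k)}-x)\|\le2\beta$. For $k\ge1$, the residual $R=G(x^{(k)})$ satisfies*

$$|d^TR|\le8\beta^2\underline\mu\|d\|_k\ \text{ for all } d,\qquad |(x^{(k)})^TR|\le\beta^2\underline\mu,\qquad \|XR\|\le\Lambda\underline\mu(8\beta)^{2^k}. \tag{3.2}$$

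*Proof.* Suppose $x^{(i)}$ and $x^{(i+1)}$ lie between $7x/8$ and $9x/8$. Lemma 3.1 gives

$$|d^TG(x^{(i+1)})|\le8\underline\mu\beta_i^2\|d\|_{i+1}.$$

For $d=h^{(i+1)}$ the left side equals $\underline\mu\beta_{i+1}^2$, so $\beta_{i+1}\le8\beta_i^2$. By induction $8\beta_i\le(8\beta)^{2^i}$ and $\sum_i\beta_i\le2\beta\le1/8$, so the iterates stay in the required box. The first two bounds in (3.2) follow.

If $|d_j|\le x_j$ for all $j$, then $\|\hat d_u\|\le\frac{16}7\|u\|$, and so $J_d\le9(\Lambda-1)^2\underline\mu$. Maximizing (3.1) over such $d$ gives $\sum_jx_j|R_j|\le12\Lambda\underline\mu\beta_{k-1}^2$. This implies the third bound. □

For the right-hand side (1.4) we have $x^Tb=0$. Multiplying $(\nabla F(x)+D)h^{(0)}=b$ by $x^T$ gives $r^Th^{(0)}=0$. Consequently

$$\underline\mu\beta_0^2=\alpha\,p^TX^{-1}h^{(0)}. \tag{3.3}$$

**THEOREM 3.3.** *Consider a QCQP and any $(x,s)>0$. Let $b$ and $\alpha$ be given by (1.4) and (1.5), with $\beta\le1/16$ and $\xi\ge1/4$. Then $x^{(k)}$ passes the test (1.6) whenever*

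$$k\ge\log_2(10+\log_2\Lambda).$$

*Proof.* By (3.3), $\underline\mu\beta_0^2\le\alpha\|(XS)^{-1/2}p\|\,\underline\mu^{1/2}\beta_0$. Thus $\beta_0\le\beta$. By (3.2),

$$\|XR\|\le64\beta^2\Lambda\underline\mu\,2^{2-2^k}\le\beta^2\underline\mu/4.\qquad□$$

### 3.2. Iteration bounds.

**LEMMA 3.4.** *Suppose $r=\mu r^0$, $\mu\le1$, and $\underline\mu\ge\mu/2$. Then $e^Tx+e^Ts\le2n$ and $\Lambda\le B\mu^{-\sigma}$, where*

$$\sigma=1,\qquad B=1+8n^2\sqrt q.$$

*If a KKT point exists and $\Gamma=(x^*)^Tr^0$, one may instead take*

$$\sigma=1/2,\qquad B=1+6\sqrt{n^3q\Gamma}.$$

*Proof.* We have $x^Tr^0=e^Tr^0=n$. Inequality (2.2) with $x'=e$ then reads $e^Tx+e^Ts\le n(1+\mu)$. Hence $\Lambda-1\le2n\sqrt{4nq/(\tau\mu)}$. Finally, $\tau\ge\mu/(2s_n)$, where $s_n\le2n$ always, and $s_n\le\Gamma\mu$ by (2.3) if a KKT point exists. □

**THEOREM 3.5.** *Consider a QCQP, and let $\sigma$ and $B$ be as in Lemma 3.4. For every $k\ge1$ there is a $C$-run with $k$ Newton steps per iteration that reaches $\mu\le\epsilon\le1/2$ within*

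$$O\Big(\sqrt n\,\min\{2^k,\log(1/\epsilon)\}\,(B\epsilon^{-\sigma})^{1/N}\Big)$$

*iterations, where $N=2^k$. There is a proportional $C$-run satisfying the same bound with $N=2^k-1$. The implied constant is absolute, and $C$ depends only on $n$ and $\|r^0\|_\infty$.*

*Proof.* All implied constants in this proof are absolute. Fix a small $\vartheta\le1/3$, and then a much smaller $c_0>0$. At the current point put $\beta=c_0(B\mu^{-\sigma})^{-1/N}$. We use (1.4) with

- (A) $\alpha=\beta/2$ and $\eta=1/(1+\sqrt n)$, if $N=2^k-1$;
- (B) $\alpha=1$ and $\eta=\beta/(4\sqrt n)$, if $N=2^k$.

Set $x'=x^{(k)}$, $s'=F(x')+(1-\alpha\eta)r$, and $\mu'=(x')^Ts'/n$. The next iterate is $(x',s')$ multiplied by $(1-\alpha\eta)\mu/\mu'$. This preserves $r=\mu r^0$ and gives $\mu^+=(1-\alpha\eta)^2\mu^2/\mu'$.

Let $E=Xs-\mu e$, so that $p=-\eta\mu e-E$. We maintain $\|E\|\le\vartheta\mu$, and in case (B) also

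$$|d^TX^{-1}E|\le(\beta/4)\big(\mu\,d^T(\nabla F(x)+D)d\big)^{1/2}\quad\text{for all }d. \tag{3.4}$$

Both conditions hold at $(e,e)$. For fixed $\beta$, both are unchanged by scaling $(x,s)$.

In case (A), (3.3) gives $\beta_0\le\alpha\|p\|/\underline\mu\le\beta$. In case (B), (3.3) and (3.4) give $\underline\mu\beta_0^2\le\beta\mu\beta_0/2$, so again $\beta_0\le\beta$. Thus Lemma 3.2 applies.

Put $\zeta=X^{-1}(x'-x)$ and $R=G(x')$. From $s'=s+\alpha X^{-1}p-D(x'-x)+R$ we obtain

$$X's'=(1-\alpha\eta)\mu e+(1-\alpha)E+v+X'R,\qquad v_j=\alpha\zeta_jp_j-\zeta_j^2x_js_j.$$

The sum $\sum_j|v_j|$ is $O(\beta^2\mu)$ in case (A) and $O(\vartheta\beta\mu)$ in case (B). By (3.2), the same bounds hold for $n|\mu'-(1-\alpha\eta)\mu|$. Since $\alpha\eta=\Theta(\beta/\sqrt n)$ and $\vartheta$ is small,

$$\log(\mu/\mu^+)=\Theta(\beta/\sqrt n). \tag{3.5}$$

The vector $E'=X's'-\mu'e$ is the projection of $(1-\alpha)E+v+X'R$ onto $e^\perp$.

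In case (A), (3.2) and Lemma 3.4 give $\|X'R\|=O(c_0\beta\mu)$. As $\eta\le1/2$,

$$\|E'\|\le(1-\alpha)\vartheta\mu+O(c_0\alpha\mu)\le\vartheta\mu'.$$

In case (B) they give $\|X'R\|=O(c_0\mu)$, so $\|E'\|\le\vartheta\mu'$. It follows that $D'=(X')^{-1}S'$ is within constant factors of $D$. Moreover, $\|E'-X'R\|=O(\vartheta\beta\mu)$. The first bound in (3.2) now gives

$$|d^T(X')^{-1}E'|=O(\vartheta\beta)\big(\mu'\,d^T(\nabla F(x')+D')d\big)^{1/2}.$$

The next value of $\beta$ is at least $\beta/2$, so (3.4) is preserved. In both cases $s'>0$.

We have $\lambda\le\alpha(2n\|r^0\|_\infty+2)$. Together with Lemma 3.4, this shows that the sequence is a $C$-run. In case (A) it is proportional by (3.5).

By (3.5), at most $O(\sqrt n\,(B(2^i\epsilon)^{-\sigma})^{1/N})$ iterations start with $\mu\in(2^i\epsilon,2^{i+1}\epsilon]$. Summing over $0\le i<\log_2(1/\epsilon)$ completes the proof. □

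**Remark.** For $k=1$, case (A) follows the theoretical direction of [8] with $\rho=n+\sqrt n$, and the scaling factor equals one. If $2^k\ge\log_2(B/\epsilon)$, case (B) takes $O(\sqrt n\log(1/\epsilon))$ iterations. Hence $O(\sqrt n\log(1/\epsilon)\log\log(4B/\epsilon))$ Newton steps suffice for every QCQP, feasible or not.

## 4. Lower bounds.

In this section the constants in $O(\cdot)$, $\lesssim$, and $\gtrsim$ depend only on $C$, unless stated otherwise. We write $v\asymp v'$ when the ratio $v/v'$ lies between two positive constants.

### 4.1. A family of hard problems.

For $0<a\le1$, $\Delta>0$, and $\chi\in\{-1,1\}$, consider

$$\min\ \tfrac12t^2+\tfrac\Delta2(w-1)^2\quad\text{s.t.}\quad\tfrac12w^2\le at,\quad u_5+\chi\le0,\quad u\in R^5_+, \tag{4.1}$$

where $t=u_1-u_2$ and $w=u_3-u_4+1$. Let $y$ and $\tilde y$ be the two multipliers.

In the homogeneous model, $x=(u;y;\tilde y;\tau)\in R^8$. From now on $t=u_1-u_2$, $w=u_3-u_4+\tau$, and $(T,W,Y)=(t,w,y)/\tau$. Then

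$$\begin{aligned}
&F_1=-F_2=t-ay,\qquad F_3=-F_4=(y+\Delta\tau)W-\Delta\tau,\\
&F_5=\tilde y,\qquad F_6=at-\tau W^2/2,\qquad F_7=-u_5-\chi\tau,\\
&F_8=F_3-\tau T^2-yW^2/2-\Delta\tau(W^2-W)+\chi\tilde y.
\end{aligned}$$

For all parameter values, $q=2$ and $\|r^0\|_\infty\le3$.

If $\chi=1$, the second constraint is violated by at least one at every $u\ge0$. If $\chi=-1$, Slater's condition holds. If in addition $\Delta\le a$, the equation $2a^2Y(Y+\Delta)^2=\Delta^2$ has a root $Y^*\in(0,1]$. Then

$$u^*=\big(aY^*,\,0,\,0,\,Y^*/(Y^*+\Delta),\,0\big),$$

with multipliers $(Y^*,0)$, is a KKT point with all entries in $[0,1]$.

Given $\mu$, let $\hat\tau=1$ if $\chi=-1$ and $\hat\tau=\mu$ if $\chi=1$. Define

$$\hat y=\frac{\sqrt\mu}a,\qquad L=\frac{\Delta\hat\tau}\mu,\qquad\omega=\frac{\Delta\hat\tau}{\hat y},\qquad\psi=\hat\tau L\omega,\qquad\theta=\max\{1/L,\omega,\psi\}.$$

The terms of $F_3$ must cancel to relative accuracy $1/L$. The numbers $\omega$ and $\psi$ measure the influence of $w$ on the other variables. If $\hat y,\theta\le1$, then $\mu L=\omega\hat y\le1$.

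**LEMMA 4.1.** *Let $(x,s)\in\mathcal N(C)$ and $\hat y\le1$, and let $\theta$ be below a sufficiently small constant. Then*

$$u_1,\dots,u_4\asymp1,\quad\tau\asymp\hat\tau,\quad y\asymp\hat y,\quad t\asymp\sqrt\mu,\quad W\asymp\omega,\quad\tilde y\tau\lesssim\mu.$$

*Proof.* Lemma 2.2 gives the first estimate and $F_1,F_3=O(\mu)$. It also gives the last estimate, since $u_5F_5+\tilde yF_7=-\chi\tilde y\tau$.

If $\chi=1$, then $\mu/C^2\le\tau\le-F_7\le C\mu$. If $\chi=-1$, then $\psi\le1$ implies $\Delta\le\sqrt\mu\le a$. The KKT point above and (2.3) then give $s_8\lesssim\mu$, so $\tau\asymp1$.

From $F_1,F_3=O(\mu)$ we get $t=ay+O(\mu)$ and $W\asymp\Delta\tau/(y+\Delta\tau)$. Therefore

$$\mu\asymp ys_6=a^2y^2-y\tau W^2/2+O(\mu y).$$

This first gives $y\gtrsim\min\{\hat y,1\}=\hat y$. Then $y\tau W^2\lesssim\Delta^2\hat\tau^3/\hat y=\psi\mu$, and the same relation gives $y\lesssim\hat y$. The estimates for $t$ and $W$ follow. □

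We measure the residual by $\Psi=F_3/(\Delta\tau)$. Both $\Psi$ and $Y$ are unchanged by scaling $x$. At the points of Lemma 4.1, $|\Psi|\lesssim1/L$.

**LEMMA 4.2.** *There are constants $A\ge2$ and $c>0$ with the following property. Let $(x,s)\in\mathcal N(C)$, $\hat y\le1$, and $\theta\le A^{-k}$. Suppose that conditions 1 and 2 of Definition 2.1 hold. Let $Y_i$ be the value of $Y$ at $x^{(i)}$, and let $\delta=|\log(Y_k/Y_0)|$. Then*

$$\Psi(x^{(k)})-\Psi(x)\le-(c\delta)^{2^k}+O(\lambda/L). \tag{4.2}$$

*If moreover $\delta':=|Y_1/Y_0-1|>A\lambda/\sqrt L$, then*

$$|G_3(x^{(k)})|\ge\mu L\,(c\delta')^{2^k}. \tag{4.3}$$

*Proof.* The constant $A$ is chosen last.

*Step 1: reduction to four equations.* Write $D_j=D_{jj}$. The equation $(D_2G_1-D_1G_2)/(D_1+D_2)=0$ and its analogue for $G_3,G_4$ have the form

$$F_1+D_tt=\text{const},\qquad F_3+D_w(w-\tau)=\text{const}.$$

By Lemma 2.2, $D_t,D_w\asymp\mu$, the two constants are $O(\mu)$, and the two residuals at $x$ are $O(\lambda\mu)$.

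The linear equations $G_5=G_7=0$ imply $\chi\tilde y=\tilde D\tau+\text{const}$. Here $\tilde D=1/(D_7+1/D_5)\lesssim\mu/\hat\tau^2$ by Lemma 4.1. We use this relation and the equation for $F_3$ to remove $\chi\tilde y$ and $F_3$ from $G_8=0$. Together with $G_6=0$, we now have four equations in $(t,w,y,\tau)$. They are fixed linear combinations of the components of $G$, so the Newton iterates satisfy their linearizations.

Divide $t,w,y,\tau$ by $\sqrt\mu,\ \hat\tau\omega,\ \hat y,\ \hat\tau$, respectively. For the rest of the proof, the same letters denote the scaled variables, and $(T,W,Y)=(t,w,y)/\tau$. The four equations become

$$(1+\kappa_1)t-y=\bar b_1, \tag{4.4}$$
$$\tau(ZW-\gamma)=\bar b_2,\qquad Z:=Y+\gamma\omega, \tag{4.5}$$
$$t+\kappa_2y+\tau P_1(W,Y)=\text{const}, \tag{4.6}$$
$$-\tau T^2+\kappa_3\tau+\tau P_2(W,Y)=\text{const}. \tag{4.7}$$

Here $0\le\kappa_1\lesssim\mu$ and $\kappa_2,\kappa_3\asymp1$. Also $\gamma=1+D_w/\Delta$, so $0\le\gamma-1\lesssim1/L$. The polynomials

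$$P_1=-\psi W^2/2,\qquad P_2=-\psi YW^2/2-\psi\omega W^2+(\psi-\omega D_w\hat\tau^2/\mu)W$$

have coefficients $O(\theta)$. We have $\bar b_1=O(\sqrt\mu)$ and $\bar b_2=O(1/L)$. The initial residuals of (4.4) and (4.5) are $O(\lambda\sqrt\mu)$ and $O(\lambda/L)$.

*Step 2: recurrences.* A subscript $i$ denotes the value at $x^{(i)}$, and $dt_i=t_{i+1}-t_i$, with the same convention for the other variables. By Lemma 4.1, condition 2, and (4.4), all of $t_i,y_i,\tau_i,T_i,Y_i,Z_i$ are $\asymp1$.

Put $\gamma_i=\gamma+\bar b_2/\tau_i\asymp1$ and $\pi_i=Z_iW_i-\gamma_i$. Then $\pi_0=O(\lambda/L)$. Rule (H) applied to (4.5) gives $\pi_{i+1}=dY_i\,dW_i$, or equivalently

$$Z_i\,dW_i=d\gamma_i-\frac{\gamma_i}{Z_i}\,dY_i-\frac{Z_{i+1}}{Z_i}\,\pi_i,\qquad d\gamma_i=O(|d\tau_i|/L). \tag{4.8}$$

In particular $|W_{i+1}|\lesssim1+|W_i|$. Hence $|W_i|\le M:=A_1^k$ for $i\le k$, with a constant $A_1\ge1$.

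Since $\Psi=(Y+\omega)W-1$, we also have

$$\Psi(x^{(k)})-\Psi(x)=\pi_k-(\gamma-1)\omega(W_k-W_0)+O\big((\lambda+|\tau_k-\tau_0|)/L\big). \tag{4.9}$$

Let $\ell_i=|dT_i|+|dY_i|+|dW_i|$ and $m_i=|dt_i|+|dy_i|+|d\tau_i|$. For $1\le i<k$, (4.8) gives $\ell_i\lesssim m_i+\ell_{i-1}^2$. By (H), the Newton equations for (4.4), (4.6), and (4.7) are

$$\begin{aligned}
(1+\kappa_1)\,dt_i&=dy_i,\\
dt_i+\kappa_2\,dy_i&=O(\theta M^2)(m_i+\ell_{i-1}^2),\\
-2T_i\,dt_i+(T_i^2+\kappa_3)\,d\tau_i&=\tau_i(dT_{i-1})^2+O(\theta M^2)(m_i+\ell_{i-1}^2).
\end{aligned}$$

If $A$ is large, then $\theta M^2$ is small, and the terms $m_i$ on the right can be absorbed. We obtain

$$m_i+\ell_i\lesssim\ell_{i-1}^2, \tag{4.10}$$

$$dt_i,\,dy_i=O(\theta M^2\ell_{i-1}^2),\qquad d\tau_i=\frac{\tau_i(dT_{i-1})^2}{T_i^2+\kappa_3}+O(\theta M^2\ell_{i-1}^2). \tag{4.11}$$

For the first step, Lemma 2.2 gives $d\tau_0,dY_0=O(\lambda)$. From (4.4), (4.8), and $\mu\le1/L$,

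$$(1+\kappa_1)\,dT_0=dY_0+O(\lambda/\sqrt L),\qquad dW_0=-\gamma_0\,dY_0/Z_0^2+O(\lambda/L). \tag{4.12}$$

Choose a constant $A_2$ so large that, when $|dY_0|>A_2\lambda/\sqrt L$, each error term in (4.12) is at most half of the main term in absolute value.

*Step 3: the case $|dY_0|\le A_2\lambda/\sqrt L$.* Now $\ell_0\lesssim\lambda/\sqrt L$ is small. By (4.10), the sums $\sum_{i\ge0}\ell_i$ and $\sum_{i\ge1}m_i$ are $O(\lambda/\sqrt L)$. It follows that $|\pi_k|$ and $\delta^2$ are $O(\lambda/L)$, that $\delta\le1$, and that $|\tau_k-\tau_0|+|W_k-W_0|\lesssim\lambda$. Thus (4.9) gives (4.2).

*Step 4: the case $|dY_0|>A_2\lambda/\sqrt L$.* We prove by induction that, for a constant $A_3$ and all $0\le i<k$,

$$|dT_i|\asymp|dY_i|,\qquad-\pi_{i+1}\gtrsim(dY_i)^2,\qquad\ell_i\le A_3^{i+1}|dT_i|. \tag{4.13}$$

For $i=0$ this follows from (4.12).

Let $i\ge1$. By the induction hypothesis, the errors in (4.11) are $O(\theta M^2A_3^{2k})(dT_{i-1})^2$. A large $A$ makes them an arbitrarily small multiple of $(dT_{i-1})^2$, uniformly in $k$. We have $\tau_{i+1}dY_i=dy_i-Y_i\,d\tau_i$, and likewise for $T$. Hence

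$$-dY_i\asymp-dT_i\asymp d\tau_i\asymp(dT_{i-1})^2. \tag{4.14}$$

On the right side of (4.8), the second term is therefore positive and of order $|dY_i|$, and it dominates the first. The third term is nonnegative because $\pi_i\le0$. Its size is $O(|dY_{i-1}|\ell_{i-1})=O(A_3^i|dT_i|)$. Thus

$$|dY_i|\lesssim dW_i\lesssim A_3^i|dT_i|.$$

The constants in (4.14) come only from $T_i,Y_i,\tau_i,\tau_{i+1},\kappa_3\asymp1$. They, and the constants in the last display, are independent of $i$ and $A_3$. So a sufficiently large $A_3$ closes the induction.

By (4.13) and (4.14), $|dY_i|\asymp(dY_{i-1})^2$. Iterating gives

$$-\pi_k\ge(c_1|dY_0|)^{2^k}$$

for a constant $c_1>0$. Since $G_3(x^{(k)})=\mu L\tau_k\pi_k$, this proves (4.3), whose hypothesis implies the present case when $A$ is large.

Next, $|Y_k-Y_1|+|\tau_k-\tau_1|\lesssim|dY_0|$. If $|dY_0|$ is below a small constant, this follows by summing (4.14). Otherwise it follows from $Y_i,\tau_i\asymp1$. Hence $\delta\lesssim|dY_0|$ and $|\tau_k-\tau_0|\lesssim\lambda$. Finally, $W_k-W_0\ge dW_0\ge-O(\lambda)$. Substitution in (4.9) gives (4.2). □

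### 4.2. Counting iterations and Newton steps.

Condition 2 of Definition 2.1 gives $\delta\le2\log C$. We decrease $c$ so that $c\le1$ and $c\delta\le1$. If an iteration uses fewer than $k$ Newton steps, (4.2) then remains true with the exponent $2^k$.

**LEMMA 4.3.** *Consider $K$ consecutive iterations of a $C$-run, over which $\mu$ decreases by a bounded factor. Suppose that $|\Psi|\lesssim1/L$ at all their endpoints. Suppose also that iteration $\nu$ increases $\Psi$ by at most $-(c\delta_\nu)^{2^k}+O(\lambda_\nu/L)$, where $\delta_\nu\ge0$ and $\sum_\nu\delta_\nu\ge1$. Then $K\gtrsim L^{1/2^k}$. If the run is proportional, then $K\gtrsim L^{1/(2^k-1)}$.*

*Proof.* Summation and convexity give

$$K(c/K)^{2^k}\le\sum_\nu(c\delta_\nu)^{2^k}\lesssim\Big(1+\sum_\nu\lambda_\nu\Big)\Big/L.$$

The sum of the $\lambda_\nu$ is $O(K)$ in general, and $O(1)$ for a proportional run. □

**THEOREM 4.4.** *For every $C$ there is $c'>0$ with the following property. Let $k\ge1$, $0<\epsilon<1$, and $\sigma\in\{1/2,1\}$. There is an instance of (4.1) on which every $C$-run with at most $k$ Newton steps per iteration needs at least*

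$$c'\epsilon^{-\sigma/2^k}$$

*iterations to reach $\mu\le\epsilon$. If the run is proportional, it needs at least $c'\epsilon^{-\sigma/(2^k-1)}$ iterations.*

*For $\sigma=1/2$, the instance has $\Delta\le a\le1$, a Slater point, and a KKT point with entries in $[0,1]$. For $\sigma=1$, it is infeasible and has $\Delta\le1/\epsilon$.*

*Proof.* Choose a large constant $H$, and then a larger constant $A_4$. Put $\iota=A_4^{-k}$. If $\epsilon^{-\sigma}<\iota^{-2}$, then $\epsilon^{-\sigma/(2^k-1)}\le A_4^2$, and the claim is trivial with $a=\Delta=1$. Otherwise take $a^2=H\epsilon\le1$ and

$$(\chi,\Delta)=(-1,\iota\sqrt\epsilon)\ \text{ if }\sigma=1/2,\qquad(\chi,\Delta)=(1,\iota/\epsilon)\ \text{ if }\sigma=1.$$

Consider the iterates from the first one with $\mu\le H\epsilon$ to the first one with $\mu\le\epsilon$. The former has $\mu\ge H\epsilon/C$, and the latter has $\mu\ge\epsilon/C$. At all these iterates,

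$$1\lesssim\hat y\le1,\qquad L\asymp\iota\epsilon^{-\sigma},\qquad\omega\lesssim\iota,\qquad\psi\asymp\iota^2.$$

Hence $\theta\lesssim\iota$, and $\theta\le A^{-k}$ when $A_4$ is large.

Lemma 4.1 gives $Y\asymp\mu^{-\chi/2}/a$, with constants independent of $H$. So $\log Y$ changes by at least $\frac12\log(H/C)-O(1)\ge1$ over these iterations. The result follows from Lemmas 4.2 and 4.3, since $\iota^{1/(2^k-1)}\ge1/A_4$. □

If $\epsilon$, $H$, and $A_4$ are powers of four, then $a$ and $\Delta$ are powers of two with $O(\log(1/\epsilon))$ bits. The constant $B$ of Lemma 3.4 is bounded on these instances. Thus Theorems 3.5 and 4.4 match for each fixed $k$ and each sufficiently large $C$.

The next two results use the solvable instance

$$a=1,\qquad\Delta=\epsilon^{4/5},\qquad\chi=-1. \tag{4.15}$$

For small $\epsilon$, its points in $\mathcal N(C)$ with $\epsilon/C\le\mu\le\epsilon^{9/10}$ satisfy

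$$L\ge\epsilon^{-1/10},\qquad\theta\lesssim\epsilon^{1/10},\qquad Y\asymp\sqrt\mu. \tag{4.16}$$

In particular, $\theta\le A^{-k}$ at these points for all $k\le\log_2\log(1/\epsilon)$.

**THEOREM 4.5.** *Fix $C$, and let $\epsilon$ be sufficiently small. On the instance (4.15), every $C$-run uses $\Omega(\log(1/\epsilon)\log\log(1/\epsilon))$ Newton steps to reach $\mu\le\epsilon$.*

*Proof.* Let $k^*=\frac12\log_2\log(1/\epsilon)$. Consider an iteration with $k$ Newton steps and both endpoints in the range of (4.16). If $k\le k^*$, then (4.2) gives $(c\delta)^{2^k}\lesssim\epsilon^{1/10}$, and so

$$\delta\lesssim\exp\big(-\tfrac1{10}\sqrt{\log(1/\epsilon)}\big)\lesssim1/k^*.$$

If $k>k^*$, then $\delta\le2\log C$. In both cases $k\gtrsim k^*\delta$. By (4.16), the values of $\delta$ add up to at least $\frac1{20}\log(1/\epsilon)-O(1)$. □

**THEOREM 4.6.** *Fix $\xi\ge1/4$ and $0<\beta\le1/16$, and let $\epsilon$ be sufficiently small. The instance (4.15) has a central point with $\epsilon\le\mu\le\epsilon^{9/10}$ at which the following holds. If $b$ and $\alpha$ are given by (1.4) and (1.5), and $x^{(k)}$ with $k\ge1$ passes the test (1.6), then*

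$$k\ge\log_2\log(1/\mu)-O(1),$$

*where the constant depends only on $\xi$ and $\beta$.*

*Proof.* By Lemma 3.4, the central path lies in $\mathcal N(16)$. It is smooth in $\mu$ by the implicit function theorem, and its derivative satisfies $(\nabla F+D)\dot x=X^{-1}e-r^0$. By (4.16) and the mean value theorem, $\mu\dot Y/Y\ge1/4$ at some $\mu$ in the stated range.

At that point $p=-\eta\mu e$ and $\alpha\eta=\beta/\sqrt8$. Thus $h^{(0)}=-(\beta/\sqrt8)\mu\dot x$ and $\lambda\le16$. As in Theorem 3.3, $\beta_0\le\beta$, so all Newton iterates lie between $7x/8$ and $9x/8$. In particular,

$$\delta'=\frac\beta{\sqrt8}\cdot\frac{\mu\dot Y}Y\cdot\frac\tau{\tau^{(1)}}\ge\frac\beta{13}.$$

For $k\le\log_2\log(1/\epsilon)$, (4.3) and $u_3\asymp1$ give

$$\|XG(x^{(k)})\|\gtrsim\mu\,\epsilon^{-1/10}(c\beta/13)^{2^k}.$$

So (1.6) forces $2^k\ge c''\log(1/\epsilon)$, where $c''>0$ depends only on $\xi$ and $\beta$. □

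### 4.3. Sublinear convergence on a fixed infeasible problem.

For $0<a\le1$ consider

$$\min\ \tfrac12t^2\quad\text{s.t.}\quad\tfrac12w_1^2\le w_2+at,\quad\tfrac12w_2^2\le w_1,\quad v+1\le0, \tag{4.17}$$

with variables $t,v,u_1,\dots,u_4\ge0$, where $w_1=u_1-u_2$ and $w_2=u_3-u_4$.

**THEOREM 4.7.** *For every $C$ there is $H$ such that the following holds for $\epsilon\le a^2/H$. Every $C$-run on (4.17) with one Newton step per iteration needs $\Omega((a^2\epsilon)^{-1/4})$ iterations to reach $\mu\le\epsilon$. If the run is proportional, it needs $\Omega((a^2\epsilon)^{-1/2})$ iterations.*

*Proof.* In this proof, subscripts on $y$, $Y$, and $W$ refer to the first two constraints. In homogeneous variables, put $W_i=w_i/\tau$ and $Y_i=y_i/\tau$. The components of $F$ belonging to $t,u_1,u_3,y_1,y_2$ are

$$t-ay_1,\quad\varphi_1=y_1W_1-y_2,\quad\varphi_2=y_2W_2-y_1,\quad at+\tau(W_2-W_1^2/2),\quad\tau(W_1-W_2^2/2).$$

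Those belonging to $u_2$ and $u_4$ are $-\varphi_1$ and $-\varphi_2$.

We first locate a point of $\mathcal N(C)$ with $\hat y=\sqrt\mu/a\le1$. As in Lemma 4.1, $\tau\asymp\mu$, $u_j\asymp1$, and $\varphi_i=O(\mu)$. Summing $x_jF_j$ over the seven coordinates above gives

$$t^2+\tau(y_1W_1^2+y_2W_2^2)/2\lesssim\mu.$$

Thus $t\lesssim\sqrt\mu$ and $|W_i|\lesssim y_i^{-1/2}$. From $t-ay_1\ge-C\mu$ we get $y_1\lesssim\hat y$. From $\varphi_1=O(\mu)$ and $y_1\gtrsim\mu$ we get $y_2\lesssim\sqrt{y_1}$.

Centrality at $y_2$ gives

$$\mu\lesssim y_2(\tau|W_1|+\mu)\lesssim\mu y_2/\sqrt{y_1},$$

so $y_2\asymp\sqrt{y_1}$. Centrality at $y_1$ gives

$$\mu\lesssim y_1(at+\tau|W_2|+\mu)\lesssim\mu\big(y_1/\hat y+y_1^{3/4}\big),$$

so $y_1\asymp\hat y$.

Let $V=y_2/y_1\asymp\hat y^{-1/2}$ and $L=\hat y/\mu$. The scale-invariant functions

$$\Psi_1=\varphi_1/y_2=W_1/V-1,\qquad\Psi_2=\varphi_2/y_1=VW_2-1$$

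are $O(1/L)$ at both ends of any iteration that starts at such a point.

Let primes denote values at $x^{(1)}$. Put $\gamma_i=Y_i'/Y_i$ and $\varrho=V/V'=\gamma_1/\gamma_2$. By condition 2 and Lemma 2.2, these numbers are $\asymp1$ and equal to $1+O(\lambda)$. The Newton equation and (H) give

$$\varphi_1'=\varphi_1+\tau'(Y_1'-Y_1)(W_1'-W_1)+O(\lambda\mu).$$

Dividing by $y_2'$, we obtain

$$\Psi_1'-\Psi_1=(1-1/\gamma_1)\big[(1-\varrho)(1+\Psi_1)+\Psi_1'-\Psi_1\big]+O(\lambda/L).$$

We solve for $\Psi_1'-\Psi_1$ and treat $\Psi_2$ in the same way:

$$\Psi_1'-\Psi_1=(\gamma_1-1)(1-\varrho)+O(\lambda/L),\qquad\Psi_2'-\Psi_2=(\gamma_2-1)(1-1/\varrho)+O(\lambda/L).$$

The first main term plus $\varrho^2$ times the second equals $-(1-\varrho)^2$. Also, $(\varrho^2-1)(\Psi_2'-\Psi_2)=O(\lambda/L)$. Hence $\Psi=\Psi_1+\Psi_2$ satisfies

$$\Psi'-\Psi=-(1-\varrho)^2+O(\lambda/L).$$

For large $H$, the quantity $\log V$ changes by at least one between the first iterate with $\mu\le H\epsilon$ and the first with $\mu\le\epsilon$. On this stretch $L\asymp(a^2\epsilon)^{-1/2}$. Lemma 4.3, with $k=1$ and $\delta=|\log\varrho|$, completes the proof. □

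**Remark.** For $a=1$, (4.17) is a single problem with small coefficients, and the bounds are $\Omega(\epsilon^{-1/4})$ and $\Omega(\epsilon^{-1/2})$ for all small $\epsilon$. For $a^2=H\epsilon$, they are $\Omega(\epsilon^{-1/2})$ and $\Omega(\epsilon^{-1})$. So the large objective coefficient in Theorem 4.4 is unnecessary when $k=1$. Since $\tau\asymp\mu$ and $s_n\asymp1$, the same bounds hold for an infeasibility test of the form $\tau/\min\{1,s_n\}\le\epsilon$, as used in [8, Section 4.6].

## 5. Concluding remarks.

The polynomial bound of [8] does not extend from the SLC to convex QCQP. Within safeguarded runs, it cannot be recovered by changing the step size, adding correctors of order $\mu$, changing the slack update, or taking any fixed number of Newton steps. It is recovered with about $\log_2\log(1/\epsilon)$ Newton steps per iteration, and the resulting $\log\log$ factor in the total work is necessary.

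The lower bounds apply to runs that satisfy Definition 2.1, in the formulation with nonnegative variables. They do not cover runs that leave every fixed neighborhood, or favored directions of a different kind, which Algorithm 1 of [8] also permits. They are worst-case statements, and do not conflict with the computational results of [8] at a fixed tolerance. We have not determined the best dependence on $n$, or the number of Newton steps needed for general convex constraints.
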